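# Identifiability of Jump Markov Linear Systems with Hidden Modes Is Undecidable

Claude

*Autonomous unpublished manuscript*

***Abstract*—Finite algebraic tests settle identifiability for hidden Markov models and for linear Gaussian systems. We prove that no such test exists for their common generalization, the jump Markov linear system with unobserved modes.**

**We construct rational systems with three modes, scalar output, nonsingular noise, and contractive dynamics, in which only the state matrix switches and only the transition matrix is unknown. Among transition matrices with positive entries, each system is either globally identifiable or nowhere locally identifiable. No algorithm can tell which, the state dimension being part of the input. Equality of the output laws of two systems is also undecidable, both for two modes with unbounded state dimension and for state dimension five with unboundedly many modes. Among systems of a given size, the law of finitely many observations always determines the whole output law, but the number required outgrows every computable function of the size.**

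**We also solve the case in which the state and output matrices do not switch. Two such systems, with $s,\tilde s$ modes and state dimensions $n,\tilde n$, have the same output law whenever their first $n+\tilde n+s+\tilde s-1$ observations do. For rational parameters, this can be tested in randomized polynomial time.**

## I. Introduction

Consider the jump Markov linear system

$$x_t=A(r_t)x_{t-1}+B(r_t)v_t+F(r_t), \tag{1}$$

$$y_t=C(r_t)x_t+D(r_t)w_t+G(r_t), \tag{2}$$

where the mode $r_t$ is a finite Markov chain, $x_t$ is the continuous state, and $v_t,w_t$ are Gaussian white noises. Only $y_t$ is observed.

Doucet, Logothetis, and Krishnamurthy [1] gave sampling algorithms that estimate $r_t$ and $x_t$ when the parameters are known. They observed that the samplers can also be used to estimate parameters, and singled out identifiability as an important question that they would not treat [1, Sec. II-A]. That question is the subject of this paper.

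It has a complete answer in two special cases. Without the continuous state, the output is a hidden Markov process. Its identifiability problem was posed by Blackwell and Koopmans [2] and solved in [3]. Two models with $s$ and $\tilde s$ states have the same law if they agree on $s+\tilde s-1$ observations [4], and this can be checked in polynomial time [5]. Without switching, linear realization theory gives an analogous finite test [6].

For the combined model, known results restrict the setting. Noise-free systems are studied in [7], and the stochastic realization theory of [8] treats the mode as observed. Sufficient conditions for identifiability of switching models with hidden modes are given in [9]. We know of no earlier necessary and sufficient test for (1) and (2), nor of a proof that none exists.

Other questions about matrix products and hidden Markov models are known to be undecidable [4], [10], [11]. Those results concern inequalities or the existence of a special product. Equality of laws is instead a family of polynomial identities. Moreover, the chain in (1) receives no feedback from $x_t$, so the system cannot branch on the value of a register. Our reduction lets the chain guess a computation at random, and arranges that all incorrect guesses cancel exactly in the output law.

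*Main Results:* Section II states the problems. The remaining sections contain the following.

- Section III proves that identifiability of the transition matrix is undecidable for three-mode systems in which only $A$ switches (Theorem 3.1).
- Section IV proves that a finite observation window suffices for each model size (Theorem 4.1). Nevertheless, equivalence is undecidable and the window has no computable bound, both for two modes and for state dimension five (Theorem 4.2 and Corollary 4.1).
- Section V proves a linear window bound, and decidability, when $A$ and $C$ do not switch (Theorem 5.1 and Corollary 5.1).
- Section VI applies this bound to the two signal models of [1] and illustrates the cancellation.

## II. Problem Formulation

### A. Signal Model

In (1) and (2), $t\ge1$ and $x_t\in\mathbb R^n$. The chain has $s$ modes, initial distribution $p$, and transition matrix $\Pi$. The vectors $v_t,w_t$ are standard Gaussian, and $x_0\sim\mathcal N(\hat x_0,P_0)$. These vectors and the chain are mutually independent. The known input of [1] is set equal to one.

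*Notation:* The list of all parameters is $\lambda$, and $\mu_T(\lambda)$ is the law of $(y_1,\dots,y_T)$. A prime denotes transposition, $\|\cdot\|$ is the spectral norm, and $\mathbf 1$ is a vector of ones.

A system is *rational* if all its parameters are rational. It is *nondegenerate* if $P_0$ and all $B(i)B(i)'$ and $D(i)D(i)'$ are positive definite. It is *contractive* if $\|A(i)\|<1$ for every $i$. A contractive system with an irreducible chain has a *stationary version*, obtained by running the stationary chain and (1) from time $-\infty$.

### B. Identification Objectives

1) *Identifiability.* Suppose that everything except $\Pi$ is known. Let $\mathcal P$ be the set of $s\times s$ stochastic matrices with positive entries. Decide whether distinct matrices in $\mathcal P$ always give distinct output laws.

2) *Equivalence.* Given $\lambda$ and $\tilde\lambda$, decide whether $\mu_T(\lambda)=\mu_T(\tilde\lambda)$ for all $T$. Such systems are called *equivalent*.

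3) *Observation window.* Bound $W(s,n)$, the least $T$ such that $\mu_T(\lambda)=\mu_T(\tilde\lambda)$ implies equivalence for all scalar-output systems with at most $s$ modes and state dimension at most $n$.

## III. Identifiability of the Transition Matrix

### A. Construction

A two-counter machine $\mathcal M$ has $m$ instructions and counters $c_1,c_2$, initially zero. An instruction either increments a counter and jumps to a given label, or tests a counter. A test takes its *decrement branch* if the counter is positive, lowering it by one, and otherwise takes its *zero branch*. Whether the machine reaches the label *halt* is undecidable [12]. We insert two loops before *halt* that empty the counters. If $\mathcal M$ halts, $\tau$ denotes its number of steps.

*Scripts.* A sequence $(g_j,b_j)\in\{\pm1\}^2$, $1\le j\le l$, directs a walk through the program from its first instruction. At a test, the walk takes the decrement branch if $g_j=1$ and the zero branch if $g_j=-1$, whatever the counters hold. At an increment, $g_j$ is ignored.

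The sequence is a *script* if the walk arrives at *halt* at step $l$. A script is *faithful* if each branch is the one the machine really takes. Faithful scripts exist exactly when $\mathcal M$ halts, and all of them have length $\tau$.

A script acts on the register vector $h=(1,c_1,c_2,S,Z)'$, initially $(1,0,0,0,0)'$, as follows. All right-hand sides use the old values.

| Step $j$ | Update |
|---|---|
| increment of $c_k$ | $c_k\leftarrow c_k+1,\quad S\leftarrow S+b_j,\quad Z\leftarrow Z+S$ |
| decrement branch on $c_k$ | $c_k\leftarrow c_k-1,\quad Z\leftarrow Z-S+b_jc_k$ |
| zero branch on $c_k$ | $c_k\leftarrow0,\quad Z\leftarrow Z+b_j$ |

Each update is linear in $h$. Its matrix has at most eight nonzero entries, all equal to $\pm1$. From now on, $Z$ denotes the final value of the last register, and the *sign* of the script is $\sigma=b_1b_2\cdots b_l$.

*Frames.* Take the modes to be $0,1,2$, and let $*$ stand for either $1$ or $2$. The block $0{*}00$ encodes the bit $+1$, and $00{*}0$ encodes $-1$. The two blocks are equally likely under every transition matrix. This is a version of von Neumann's device for obtaining fair bits [13].

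A *frame* is a word of modes with three consecutive parts:

- the *marker* $**$;
- the *body*, whose blocks encode a script $g_1,b_1,\dots,g_l,b_l$ and then four bits specifying an index $\kappa\in\{1,\dots,16\}$;
- the *probe*, which is an arbitrary pair of modes $(i,j)$.

Its length is $L=8l+20$. Put $\chi=1$ if $\kappa=3i+j+1$, and $\chi=-1$ otherwise. The *value* of the frame is

$$\sigma\chi\,(33Z+\kappa). \tag{3}$$

The system will report the values of the frames that occur in its mode sequence. The probe affects only the sign in (3). We shall see that $\sigma$ conceals it perfectly unless the script is faithful.

### B. Undecidability

*Theorem 3.1:* From $\mathcal M$ one can compute all parameters except $\Pi$ of a rational, nondegenerate, contractive system with three modes, scalar output, and $n=O(m)$. Only $A$ switches, and $r_1=0$. The following hold both for this system and for its stationary version.

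(a) If $\mathcal M$ halts, then for any $t\ge8\tau+21$ the law of the single observation $y_t$ determines $\Pi\in\mathcal P$.

(b) If $\mathcal M$ does not halt, then every $\Pi\in\mathcal P$ lies on a continuous curve of distinct matrices in $\mathcal P$, all giving the same law to the entire output.

Consequently, no algorithm decides global identifiability of $\Pi$, or local identifiability at a given $\Pi$, in this class.

The theorem is proved in Appendix I-D from three lemmas.

*Lemma 3.1:* For every script,

$$Z=\sum_{j=1}^l b_jf_j, \tag{4}$$

where the integers $f_j$ depend only on the branches taken. The script is faithful if and only if all $f_j$ are nonzero.

*Proof:* See Appendix I-A.

For an unfaithful script, take the first $j$ with $f_j=0$ and call $b_j$ the *idle bit*. Reversing it changes $\sigma$ and preserves $Z$.

*Lemma 3.2:* One can compute parameters of the kind specified in Theorem 3.1, and a rational $\gamma>0$, such that

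$$y_t=z_t+e_t,\qquad z_t=\sum_{\text{frames ending at }t}\gamma^{L}\sigma\chi(33Z+\kappa). \tag{5}$$

Here the $e_t$ are independent $\mathcal N(0,2)$ variables, independent of the chain.

*Proof:* See Appendix I-B.

*Lemma 3.3:* At most one frame ends at any time. Fix $T$, and select some of the unfaithful frames ending in $[1,T]$ by a rule that depends only on a frame's position and its $\chi$. Negating the values of the selected frames leaves the law of $(z_1,\dots,z_T)$ unchanged.

*Proof:* See Appendix I-C.

*Remark 3.1:* Replacing zero tests by resets, and checking at the end that nothing was lost, is the method used to prove undecidability of reachability for reset Petri nets [14]. Our system can perform neither that check nor a positivity test. Identity (4) replaces both: any violation erases a random bit, and one erased bit conceals the product $\sigma$.

*Remark 3.2:* A richer input does not restore identifiability in case (b). Replacing $F$ by $Fu_t$, for a known scalar sequence $u_1,u_2,\dots$, only multiplies each frame by a factor determined by its position. The proof is unchanged.

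## IV. Equivalence and Observation Windows

### A. Existence of a Finite Window

*Theorem 4.1:* $W(s,n)<\infty$ for all $s$ and $n$.

The proof, in Appendix I-E, uses the Hilbert basis theorem in the manner of [15]. It gives no bound. The next result shows that no argument can give a computable one.

### B. Growth of the Window

Let $\lambda^-$ be obtained from $\lambda$ by replacing every $C(i)$ by $-C(i)$. When $G=0$, the systems $\lambda$ and $\lambda^-$ are equivalent exactly when $y$ and $-y$ have the same law.

*Theorem 4.2:* From $\mathcal M$ one can compute rational, nondegenerate, contractive systems with scalar output and irreducible aperiodic chains, of each of the following kinds:

1) two independent equiprobable modes, $n=O(m)$, and only $A$ switching;

2) $n=5$ and $s=O(m)$.

Let $\lambda$ be either system.

(a) If $\mathcal M$ does not halt, then $\lambda$ and $\lambda^-$ are equivalent, and so are their stationary versions.

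(b) If $\mathcal M$ halts, then neither pair is equivalent. However, $\mu_T(\lambda)=\mu_T(\lambda^-)$ for $T\le\tau$. For both pairs and every $T$, the total variation distance between the laws of $(y_1,\dots,y_T)$ is at most $T2^{-\tau}$.

*Corollary 4.1:* Equivalence is undecidable in each of these two classes. For every computable function $\varphi:\mathbb N\to\mathbb N$,

$$W(2,n)>\varphi(n)\qquad\text{and}\qquad W(s,5)>\varphi(s) \tag{6}$$

for all sufficiently large $n$ and $s$.

The proofs are in Appendices I-F and I-G.

*Remark 4.1:* One of $s$ and $n$ must be unbounded. If both are fixed, comparing the two finite Gaussian mixtures on the window $W(s,n)$ decides equivalence. Two modes is also the smallest possible number, since Theorem 5.1 below covers $s=1$.

## V. Systems with Constant State and Output Matrices

Suppose now that $A$ and $C$ do not depend on the mode, while $B,D,F,G$ may. We assume no stability, minimality, or nondegeneracy, and different modes may have identical parameters. The output may be a vector.

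*Theorem 5.1:* Let $\lambda$ and $\tilde\lambda$ each have constant state and output matrices, possibly different in the two systems. Put

$$T_0=n+\tilde n+s+\tilde s-1. \tag{7}$$

If $\mu_{T_0}(\lambda)=\mu_{T_0}(\tilde\lambda)$, then the systems are equivalent. The same holds for arbitrary joint laws of $(x_0,r_1)$, and hence for stationary versions.

*Corollary 5.1:* For systems with constant $A$ and $C$, initialized as in Section II-A, the following hold.

(a) Equivalence of rational systems can be tested in randomized polynomial time with one-sided error.

(b) Identifiability is decidable for any family of such systems specified by finitely many polynomial equations and inequalities with rational coefficients.

The proofs are in Appendix II.

*Remark 5.1:* For $n=\tilde n=0$, (7) is the classical hidden Markov bound. The proof extends the dimension count of [4], [5] to subspaces that depend analytically on an adjoint state. A related count, over a division ring, underlies the equivalence theorem for multitape automata [16].

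## VI. Applications and Examples

### A. Sparse Signals and Narrowband Interference

Both applications in [1, Sec. VI] have constant $A$ and $C$ and $n=2$. In the neutron sensor model, only $B$ switches and $s=2$. By Theorem 5.1, two parameter choices that give the same law to seven observations give the same law to the whole record.

In the spread spectrum model with $N$ users of equal power, only $G$ switches and $s=N+1$. Here $2N+5$ observations suffice.

### B. An Example of Cancellation

Consider a program that increments $c_1$ once and then empties it. A faithful script performs an increment, a decrement, and a zero branch, so $Z=-b_1+b_2+b_3$. The value $Z=3$ forces $\sigma=-1$, so $Z$ carries information about $\sigma$.

A script that takes the zero branch immediately after the increment has $Z=b_2$ and $\sigma=b_1b_2$. The bit $b_1$ is idle. For fair independent bits, $\sigma$ is then independent of $Z$.

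## VII. Conclusion

Identifiability and equivalence of jump Markov linear systems with hidden modes are undecidable, even with contractive dynamics and nonsingular noise. Switching of $A$ alone is enough to cause this. If $A$ and $C$ are constant, both problems are decidable and a window of linear length suffices.

The undecidable instances have specially chosen matrices, so they do not conflict with sufficient conditions that hold generically. We have not settled the case of constant $A$ with switching $C$, or that of switching $A$ in dimensions one to four.

## Appendix I
## Proofs for Sections III and IV

### A. Proof of Lemma 3.1

Let $\delta_j$ be $1$, $-1$, or $0$ according as step $j$ is an increment, a decrement branch, or a zero branch. Put $N_j=\delta_1+\dots+\delta_j$ and $N_0=0$.

Step $i$ adds $\delta_iS$ to $Z$, where $S$ is the sum of the bits $b_j$ at earlier increments. Hence (4) holds with

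$$f_j=\begin{cases}N_l-N_j,&\text{at an increment},\\ \text{the value of }c_k\text{ before step }j,&\text{at a decrement of }c_k,\\ 1,&\text{at a zero branch}.\end{cases}$$

Let $E_j$ be the total amount removed from the counters by zero branches up to step $j$. After that step,

$$N_j=c_1+c_2+E_j. \tag{8}$$

Suppose that the script is faithful. Decrements then occur only at positive counters, and $E_j=0$ throughout. The machine halts with empty counters, so $N_l=0$, while $N_j\ge1$ after an increment. Thus every $f_j$ is nonzero.

Conversely, suppose that every $f_j$ is nonzero. No counter is decremented at zero, so the counters and $E_j$ stay nonnegative. By (8), $N_l\ge0$. If $N_l\ge1$, the first $j$ with $N_j=N_l$ is an increment and has $f_j=0$, a contradiction.

Hence $N_l=0$, and so $E_l=0$. Every zero branch was therefore taken at a zero counter, and every decrement at a positive one. The script is faithful. ∎

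### B. Proof of Lemma 3.2

Frames are recognized by a deterministic automaton with $O(m)$ states and a partial transition function. Its state records the current instruction, the position in the marker or probe, the part of the current pair of blocks already read, the product of the bits $b_j$ so far, the bits of $\kappa$, and the first probe symbol.

Let $\mathbb R^d$ be the direct sum of one copy of $\mathbb R^5$ for each nonfinal automaton state and one further coordinate, with unit vector $o$. For each mode $i$, define an integer matrix $M(i)$ as follows.

- The copy belonging to a state is sent to the copy belonging to its successor under $i$. The map is the register update if the transition completes a script step, and the identity otherwise.
- If the transition is undefined, the copy is sent to zero.
- If the transition completes the frame, then $h=(h_1,\dots,h_5)'$ is sent to $\sigma\chi(33h_5+\kappa h_1)\,o$.
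- Finally, $M(i)o=0$.

Let $f$ be the vector $(1,0,0,0,0)'$ in the copy of the initial state. Then $o'M(r_t)\cdots M(r_{u+1})f$ equals (3) if $r_{u+1}\cdots r_t$ is a frame, and equals zero otherwise.

Choose a rational $\gamma>0$ with $\|\gamma M(i)\|\le1/2$ for all $i$. Every rational positive definite $d\times d$ matrix can be written effectively as $RR'$ with $R$ rational of size $d\times4d$. Indeed, diagonalize it by rational congruence and write each diagonal entry as a sum of four rational squares. Choose $R(i)$ in this way so that

$$R(i)R(i)'=\tfrac34I-\gamma^2M(i)M(i)'.$$

With $n=5d$, set

$$A(i)=\begin{pmatrix}\gamma M(i)&R(i)\\0&0\end{pmatrix},\quad B=\begin{pmatrix}\frac12I&0\\0&I\end{pmatrix},\quad F=\begin{pmatrix}f\\0\end{pmatrix},\quad C=(o'\ \ 0).$$

Take $D=1$, $G=0$, $\hat x_0=F$, and $P_0=I$. Then

$$\|A(i)\|^2=\tfrac34,\qquad A(i)A(i)'+BB'=I,\qquad A(i)C'=0.$$

Condition on the chain. The covariance of $x_t$ is $I$ at all times, so $y_t$ has variance $2$. For $u<t$, the covariance of $y_t$ and $y_u$ is $CA(r_t)\cdots A(r_{u+1})C'=0$. The mean of $y_t$ is

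$$\sum_{u\le t}CA(r_t)\cdots A(r_{u+1})F=z_t.$$

The sum starts at $u=0$, or at $-\infty$ in the stationary version. The conditional law is Gaussian, so (5) follows. ∎

### C. Proof of Lemma 3.3

No frame is a proper prefix of another, so distinct frames in a mode sequence start at distinct times. A body begins and ends with $0$ and contains no $**$. Given two frames, the marker of the later one therefore begins after the body of the earlier one ends.

Markers and probes both have length two, so the later body begins after the earlier probe ends. Thus **the body of each frame is disjoint from every other frame**, and distinct frames end at distinct times.

In each selected frame, reverse the idle bit by exchanging the two middle symbols of its block. The result is a frame in the same position, with the same branches, $Z$, $\kappa$, and probe, but the opposite sign. All other frames are untouched.

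No new frame appears. Otherwise, by the disjointness just proved, it would survive when the exchanges were undone. The selected frames and the positions of their idle bits are therefore unchanged, so the transformation is an involution.

Each exchange interchanges the factors $\Pi_{0a}\Pi_{a0}\Pi_{00}$ and $\Pi_{00}\Pi_{0a}\Pi_{a0}$ in a path probability, for some $a\in\{1,2\}$. These factors are equal, so the involution preserves probability.

In the stationary version, partition the paths according to the finite set of exchanged positions. There are countably many parts. On each, the map is a fixed finite permutation of coordinates that preserves cylinder probabilities, so the same conclusion holds. ∎

### D. Proof of Theorem 3.1

Use the system of Lemma 3.2.

*(a)* Faithful frames have length $L=8\tau+20$ and common nonzero coefficients $f_j$. Put $Z^*=\sum_j|f_j|$. Exactly one vector $b$ gives $Z=Z^*$, namely $b_j=\operatorname{sign}f_j$. Let $\sigma^*$ be its sign.

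Fix $t\ge L+1$. A Gaussian characteristic function has no zeros, so the law of $y_t$ determines that of $z_t$. It therefore determines

$$d_\kappa=\Pr\{z_t=\gamma^L(33Z^*+\kappa)\}-\Pr\{z_t=-\gamma^L(33Z^*+\kappa)\}.$$

Apply the involution of Appendix I-C to unfaithful frames ending at $t$. It shows that such frames, of any length, contribute zero to $d_\kappa$.

The residues $\pm1,\dots,\pm16$ are distinct modulo $33$. A faithful frame therefore contributes only if its index is $\kappa$ and $Z=Z^*$, and it then contributes with sign $\sigma^*\chi$.

Let $q>0$ be the probability that the required positions hold a marker and a faithful body with $Z=Z^*$ and index $\kappa$. The two kinds of block are equally likely, so $q$ does not depend on $\kappa$. The body ends in mode $0$, so the probe equals $(i,j)$ with conditional probability $\Pi_{0i}\Pi_{ij}$. Hence

$$d_{3i+j+1}=q\sigma^*(2\Pi_{0i}\Pi_{ij}-1),\qquad d_{16}=-q\sigma^*\ne0. \tag{9}$$

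It follows that

$$\Pi_{0i}\Pi_{ij}=\tfrac12\left(1-d_{3i+j+1}/d_{16}\right).$$

Summing over $j$ gives $\Pi_{0i}>0$, and division then gives $\Pi_{ij}$.

*(b)* Every frame is now unfaithful. Apply Lemma 3.3 to the frames with $\chi=-1$. It shows that deleting $\chi$ from (5) does not change the law of $z$. After this deletion, $z$ is a function of the binary process $a_t=\min(r_t,1)$. Thus the output law depends on $\Pi$ only through the law of $a$.

With $J_0=\operatorname{diag}(1,0,0)$ and $J_1=I-J_0$,

$$\Pr(a_1,\dots,a_T)=p'J_{a_1}\Pi J_{a_2}\cdots\Pi J_{a_T}\mathbf 1. \tag{10}$$

We use the familiar ambiguity of states with identical outputs [3], [17]. Let

$$U_\epsilon=\begin{pmatrix}1&0&0\\0&1-\epsilon&\epsilon\\0&0&1\end{pmatrix},\qquad\Pi_\epsilon=U_\epsilon^{-1}\Pi U_\epsilon.$$

The matrix $U_\epsilon$ fixes $\mathbf 1$ and commutes with $J_0$ and $J_1$. Hence $\Pi_\epsilon\in\mathcal P$ for small $|\epsilon|$, and (10) is unchanged when $(p',\Pi)$ is replaced by $(p'U_\epsilon,\Pi_\epsilon)$.

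If $r_1=0$, then $p'U_\epsilon=p'$. If $p'$ is stationary for $\Pi$, then $p'U_\epsilon$ is stationary for $\Pi_\epsilon$. Finally, $(\Pi_\epsilon)_{01}=(1-\epsilon)\Pi_{01}$, so these matrices are distinct. ∎

### E. Proof of Theorem 4.1

By adding unused modes and coordinates, assume that both systems have exactly $s$ modes and dimension $n$. Use $B(i)B(i)'$ and $D(i)D(i)'$ as parameters in place of $B(i)$ and $D(i)$. The number of parameters is then fixed.

Every mixed moment of $y_1,\dots,y_T$ is a polynomial in these parameters, being a finite sum of path probabilities times Gaussian moments. Let $\mathcal I_T\subset\mathbb R[\lambda,\tilde\lambda]$ be the ideal generated by the differences of corresponding moments. By the Hilbert basis theorem, this increasing sequence of ideals is constant from some $T_1$ onward.

If $\mu_{T_1}(\lambda)=\mu_{T_1}(\tilde\lambda)$, every polynomial in $\mathcal I_{T_1}$ vanishes at $(\lambda,\tilde\lambda)$. All moments on all windows therefore agree. Finite Gaussian mixtures have finite moment generating functions, so their moments determine them. ∎

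### F. Proof of Theorem 4.2

*Two modes.* Keep only modes $0$ and $1$ of the system in Lemma 3.2, and choose them independently with equal probabilities. Lemma 3.3 still applies.

Reverse the idle bit of every unfaithful frame ending in $[1,T]$. This couples the laws of $(y_1,\dots,y_T)$ under $\lambda$ and $\lambda^-$ so that the outputs agree unless a faithful frame ends in that window. This proves (a).

Suppose that $\mathcal M$ halts. A faithful frame cannot fit in $[1,\tau]$. Each block is valid with probability $1/8$, so a faithful frame ends at a given time with probability at most $8^{-2\tau}\le2^{-\tau}$. This gives the window and total variation assertions. The identity $d_{16}\ne0$ in (9) remains valid, so $y_t$ is not symmetric for $t\ge8\tau+21$.

*Dimension five.* We now store the finite control in the chain. There is a mode *start*, and $r_1=\textit{start}$. The other modes are tuples $(\iota,g,b,\sigma)$. They record the instruction being executed, its two script bits, and the product of the bits $b$ so far. Such a mode is *final* if its step leads to *halt*.

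A final mode moves to *start*. Any other mode moves to *start* with probability $1/2$. Otherwise it moves to the next instruction, with independent fair bits $g,b$ and the updated sign. From *start*, the next instruction is the first one and the preceding sign is $1$. Keeping only reachable modes gives an irreducible aperiodic chain with $O(m)$ states.

At *start*, put $A=0$ and $F=(1,0,0,0,0)'$. At any other mode, put $F=0$ and let $A$ be one quarter of the register update matrix, so that $\|A\|\le\sqrt8/4$. Choose rational $B(i)$ with $B(i)B(i)'=I-A(i)A(i)'$. Set $C=\sigma(1,0,0,0,3)$ at final modes and $C=0$ elsewhere. Take $D=1$, $G=0$, $\hat x_0=0$, and $P_0=I$.

Given the chain, $x_t$ has covariance $I$. Every final mode is followed by $A=0$, so the observations are conditionally independent. They are $\mathcal N(0,1)$ except when a script of length $l$ ends, in which case they are

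$$\mathcal N\big(4^{-l}\sigma(3Z+1),\,11\big).$$

Reverse the idle bit in every unfaithful script ending in $[1,T]$, and update the stored signs. This is a probability-preserving involution. It keeps the final times and negates the corresponding means.

A faithful script cannot end before time $\tau+1$ when $r_1=\textit{start}$. In either regime, it ends at a given time with probability at most $2^{-\tau}$. This proves (a) and the quantitative assertions of (b).

Finally, suppose that $\mathcal M$ halts, and let $t\ge\tau+1$. Write $z_t$ for the conditional mean of $y_t$. As in Appendix I-D, now using residues modulo $3$, the two values $\pm4^{-\tau}(3Z^*+1)$ have unequal probabilities. Thus $z_t$ is not symmetric. Since

$$\mathbb E\sin(\omega y_t)=e^{-11\omega^2/2}\,\mathbb E\sin(\omega z_t),$$

neither is $y_t$. ∎

### G. Proof of Corollary 4.1

Undecidability is immediate from Theorem 4.2. For (6), we may assume that $\varphi$ is nondecreasing.

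By Minsky's simulation of Turing machines [12], there is a fixed two-counter program that, started with $2^k$ in one counter, halts after at least $\varphi(k^2)$ steps. Precede it with $O(k)$ instructions that load $2^k$ by repeated doubling. Theorem 4.2 then gives a constant $K$ such that

$$W(2,Kk)>\varphi(k^2),\qquad W(Kk,5)>\varphi(k^2).$$

The function $W$ is nondecreasing in each argument. For large $n$, the choice $k=\lceil\sqrt n\rceil$ satisfies $Kk\le n\le k^2$. This proves the first inequality in (6), and the second follows in the same way. ∎

## Appendix II
## Proofs for Section V

### A. Proof of Theorem 5.1

*Characteristic functions.* Consider one system. For a sequence of frequency vectors $\omega=(\omega_1,\dots,\omega_k)$, define the adjoint states

$$\eta_{k+1}=0,\qquad\eta_t=C'\omega_t+A'\eta_{t+1}.$$

They do not depend on the modes, and

$$\sum_t\omega_t'y_t=\eta_1'Ax_0+\sum_t\Big[\eta_t'\big(B(r_t)v_t+F(r_t)\big)+\omega_t'\big(D(r_t)w_t+G(r_t)\big)\Big].$$

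Write $\imath=\sqrt{-1}$. Let $\Gamma(\omega_t,\eta_t)$ be the diagonal matrix with entries

$$\exp\Big\{\imath\eta_t'F(i)+\imath\omega_t'G(i)-\tfrac12|B(i)'\eta_t|^2-\tfrac12|D(i)'\omega_t|^2\Big\}.$$

Let $\alpha(\eta)$ be the row vector with entries $\mathbb E[e^{\imath\eta'Ax_0};\,r_1=i]$, and put $\eta(\omega)=\eta_1$. The characteristic function of $(y_1,\dots,y_k)$ is $\alpha(\eta(\omega))\psi_k(\omega)$, where

$$\psi_0=\mathbf 1,\qquad\psi_k(\omega)=\Gamma(\omega_1,\eta_1)\,\Pi\,\psi_{k-1}(\omega_2,\dots,\omega_k). \tag{11}$$

Now stack the two systems. The vector $\eta$ has dimension $\bar n=n+\tilde n$, and $\psi_k$ has dimension $\bar s=s+\tilde s$. The matrices $A,\Gamma,\Pi$ become block diagonal, $C$ becomes $(C\ \ \tilde C)$, and $\alpha$ becomes $(\alpha\ \ {-\tilde\alpha})$. The difference of the two characteristic functions is

$$\Delta_k(\omega)=\alpha(\eta(\omega))\psi_k(\omega).$$

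*Generic dimensions.* By the Cayley–Hamilton theorem, the linear map $\omega\mapsto\eta(\omega)$ has the same range $\mathcal R$ for every $k\ge\bar n$. For these $k$ and $\eta\in\mathcal R$, define

$$V_k(\eta)=\operatorname{span}_{\mathbb C}\{\psi_k(\omega):\eta(\omega)=\eta\},\qquad \nu_k=\max_\eta\dim V_k(\eta).$$

Null sets in $\mathcal R$ refer to Lebesgue measure, or to the point mass if $\mathcal R=\{0\}$.

The dimension equals $\nu_k$ for almost every $\eta$. To see this, let $Q$ be a linear right inverse of $\omega\mapsto\eta(\omega)$. At a maximizing point, choose $\zeta_1,\dots,\zeta_{\nu_k}$ in the kernel of that map so that the vectors $\psi_k(Q\eta+\zeta_a)$ are independent. Some minor of these vectors is a real analytic function of $\eta$ that is not identically zero. Its zero set is null.

Appending a zero frequency changes neither $\eta(\omega)$ nor $\psi$. Hence $V_k(\eta)\subseteq V_{k+1}(\eta)$. Also $\nu_{\bar n}\ge1$, since $\psi_{\bar n}(0)=\mathbf 1$.

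By hypothesis, $\alpha(\eta)$ annihilates $V_{T_0}(\eta)$. It is continuous and nonzero at $\eta=0$, so it is nonzero on a set of positive measure. Therefore $\nu_{T_0}\le\bar s-1$.

The $\bar s$ integers $\nu_{\bar n}\le\dots\le\nu_{T_0}$ thus lie in $\{1,\dots,\bar s-1\}$, and two consecutive ones coincide. For some $k$ with $\bar n\le k<T_0$, we obtain

$$V_{k+1}(\eta)=V_k(\eta)\quad\text{for almost every }\eta. \tag{12}$$

*Propagation.* We claim that, for every $j\ge k$,

$$\psi_j(\omega)\in V_k(\eta(\omega))\quad\text{for almost every }\omega. \tag{13}$$

This is true by definition for $j=k$. Suppose that it holds for $j$. For almost every $\omega$, write $\psi_j(\omega)=\sum_a\beta_a\psi_k(\omega^a)$ with $\eta(\omega^a)=\eta(\omega)$.

Prepend a frequency $\omega_0$. All the extended sequences have the same adjoint state $\eta_+=C'\omega_0+A'\eta(\omega)$. By (11),

$$\psi_{j+1}(\omega_0,\omega)=\sum_a\beta_a\psi_{k+1}(\omega_0,\omega^a)\in V_{k+1}(\eta_+).$$

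The preimage of a null set under a linear surjection is null. Thus (12) gives (13) for $j+1$.

Since $\alpha(\eta)$ annihilates $V_k(\eta)$, it follows that $\Delta_j=0$ almost everywhere, and hence everywhere by continuity. The laws agree on every window. ∎

### B. Proof of Corollary 5.1

For a mode path $r$ of length $T_0$, list the conditional mean and covariance of $(y_1,\dots,y_{T_0})$ in a vector $\theta(r)$. Since $A$ and $C$ are constant,

$$\theta(r)=\theta_0+\sum_{t=1}^{T_0}\theta_t(r_t), \tag{14}$$

where the summands are polynomial in the parameters.

A finite Gaussian mixture determines its mixing distribution [18]. Singular components cause no difficulty, since one may first add the same independent white noise to both outputs. By Theorem 5.1, the systems are therefore equivalent exactly when $\theta(r)$ and $\tilde\theta(\tilde r)$ have the same distribution.

*(a)* For rational systems, the summands in (14) can be computed in polynomial time. Multiply all of them, in both systems, by a common denominator. Then add a common constant to every coordinate of every summand to make them nonnegative integers.

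Equality of the two distributions is now the identity $\mathbb E X^{\theta(r)}=\mathbb E X^{\tilde\theta(\tilde r)}$ in a vector $X$ of indeterminates. By (14), each side is a product of transition matrices and diagonal matrices of monomials, applied to boundary vectors. Repeated squaring gives arithmetic circuits of polynomial size for both sides. Identity of such circuits can be tested in randomized polynomial time with one-sided error [19].

*(b)* Equality of the two finitely supported distributions is a finite Boolean combination of polynomial equations in $(\lambda,\tilde\lambda)$. The assertion that it forces $\lambda=\tilde\lambda$ within the given family is a first-order sentence over the real field. Such sentences are decidable [20]. ∎
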